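# Exponential Complexity Gaps in Coalgebraic μ-Calculi

Claude

*Autonomous unpublished manuscript*

**Abstract.** Satisfiability in a coalgebraic μ-calculus is known to be in ExpTime if its one-step satisfiability problem can be solved in time exponential in the formula and polynomial in the list of available successor types. We ask whether this criterion can be replaced with complexity bounds on fragments of the logic. Our main result is a coalgebraic μ-calculus, constructed by diagonalization, that is 2ExpTime-complete although satisfiability is in ExpTime at every fixed, and even logarithmic, alternation depth. This gap is the largest possible. For logics that have a box modality, we show on the other hand that the μ-calculus is polynomial-time equivalent to fixpoint-free reasoning with global assumptions. Two further examples show that a logic with a box can be in PSpace without fixpoints and ExpSpace-complete with them, and that the one-step criterion is not necessary for an ExpTime bound. No complexity-theoretic assumptions are used.

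## 1 Introduction

For many modal logics, fixpoint operators come at a predictable price. The next-step logic is PSpace-complete, global assumptions make it ExpTime-complete, and it then stays in ExpTime however deeply least and greatest fixpoints alternate. The relational and graded logics are typical cases.

Coalgebraic logic offers an explanation of this pattern. Cîrstea, Kupke and Pattinson [4] proved an ExpTime bound for every coalgebraic μ-calculus with suitable tableau rules. Hausmann and Schröder [7] replaced the rules with a weaker, semantic hypothesis, which we call the *one-step criterion*. It concerns the problem of satisfying a set $v$ of modal literals using successors whose types come from a list $U$, and allows time exponential in $|v|$ but only polynomial in $|U|$. Subsequent work improves the exponent [9] and admits unguarded formulas [10], but retains a hypothesis of this kind, as does the generic bound for global assumptions [13]. If time exponential in $|U|$ is allowed, which amounts to deciding the nesting-free fragment in ExpTime, then the known bound for the μ-calculus is doubly exponential (cf. Fontaine, Leal and Venema [6]).

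We investigate how far the criterion can be weakened. The obvious candidates are ExpTime bounds for the nesting-free fragment, for the fixpoint-free fragment, for reasoning with global assumptions, or for each level of the alternation hierarchy. We show that even their conjunction is insufficient. In detail, we prove the following.

1. There is a logic whose μ-calculus is 2ExpTime-complete, while formulas of size $N$ and alternation depth $k$ can be decided in time $2^{(N+2^k)^{O(1)}}$ (Theorem 14). Reasoning with global assumptions in this logic is in ExpTime as well.
2. In every logic with a box modality, the μ-calculus is polynomial-time equivalent to reasoning with global assumptions (Theorem 19).
3. There is a logic with a box whose fixpoint-free fragment is in PSpace and whose μ-calculus is ExpSpace-complete (Theorem 20).
4. There is a logic with a box whose μ-calculus is in ExpTime but which violates the one-step criterion (Theorem 21).

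For logics with a box, the criterion can thus be strictly weakened to a necessary and sufficient condition on global assumptions. Without a box this fails, and alternation alone can cost an exponential.

It is easy to make a μ-calculus hard by making its nesting-free fragment hard. The difficulty lies in keeping the hardness out of the fragments. For arbitrary classes of Kripke frames, Hemaspaandra [11] showed that the universal modality can make a decidable logic undecidable. Coalgebraic logics only constrain single transitions, and for them the gaps in items 1 and 3 are the largest possible (Corollary 4). To our knowledge, no coalgebraic logic exhibiting either gap was known. Our examples are built for the purpose and have countably many unary modalities.

The construction puts the answers to a hard problem behind a combination lock with an exponentially long combination. A short formula opens the lock by searching for the blocks of the combination one after another. The search is driven by two parity conditions, arranged as in the hardness proof for generalized parity games by Chatterjee, Henzinger and Piterman [3]. Formulas of small alternation depth, in contrast, have models that try few combinations. Here we extend an idea of Hausmann and Schröder [8], who obtain small models for the alternation-free monotone μ-calculus from the fact that few formulas survive a modal step. We then choose the combination so as to avoid these models, in the style of oracle constructions [1] and using a standard halving argument.

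Section 2 fixes notation and states the results we use. We define the logics and the formulas that open the lock in Section 3, and construct sparse models in Section 4. The main result is proved in Section 5, and Section 6 treats logics with a box.

## 2 The Coalgebraic μ-Calculus

We work in the framework of [4,7], with propositional atoms included throughout.

**Definition 1 (Logics).** A *logic* consists of a functor $T:\mathbf{Set}\to\mathbf{Set}$, a set $\Lambda$ of unary modal operators closed under duals, and a monotone *predicate lifting* for each $\heartsuit\in\Lambda$. The latter is a family of monotone maps $[\![\heartsuit]\!]_X:\mathcal PX\to\mathcal PTX$ such that
$$[\![\heartsuit]\!]_X(f^{-1}[A])=(Tf)^{-1}\big[[\![\heartsuit]\!]_Y(A)\big]\qquad(f:X\to Y,\ A\subseteq Y).$$
Dual operators have dual liftings. With $P$ ranging over countably many atoms, *formulas* are given by
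$$\phi,\psi::=\bot\mid\top\mid P\mid\neg P\mid\phi\wedge\psi\mid\phi\vee\psi\mid\heartsuit\phi\mid X\mid\mu X.\,\phi\mid\nu X.\,\phi .$$
A *model* is a coalgebra $\xi:C\to TC$ with a valuation of the atoms. We have $x\models\heartsuit\phi$ iff $\xi(x)\in[\![\heartsuit]\!]([\![\phi]\!])$, and the other clauses are as usual.

Input formulas are closed and guarded, and bind each variable once. Negation is defined by dualizing. The *size* $|\chi|$ is the length of $\chi$ in bits, so there are fewer than $2^{N+1}$ formulas of size at most $N$. We write $\mathsf{ad}(\chi)$ for the alternation depth. A formula is *nesting-free* if it is fixpoint-free and has modal depth at most 1. The *global satisfiability problem* asks, for fixpoint-free $\phi$ and $\psi$, whether $\phi$ holds somewhere in a model in which $\psi$ holds everywhere. Hardness refers to polynomial-time many-one reductions.

We use the *model checking game* [2,4]. Let $\mathbf F$ be the set of nodes of the syntax tree of $\chi$, made into a graph by adding edges from variables to their binders. Positions are pairs $(x,\psi)\in C\times\mathbf F$. Eloise chooses disjuncts and Abelard chooses conjuncts. At $(x,\heartsuit\phi)$, Eloise chooses a set $A$ with $\xi(x)\in[\![\heartsuit]\!](A)$, and Abelard moves to some $(x',\phi)$ with $x'\in A$. Constants and (negated) atoms are decided by their truth value, and a player who cannot move loses. Eloise wins an infinite play if the outermost variable visited infinitely often is a $\nu$-variable. This is a max-parity condition with priorities $\Omega:\mathbf F\to\{0,\dots,\mathsf{ad}(\chi)+1\}$, which are $0$ except on variables. Eloise wins $(x,\chi)$ iff $x\models\chi$, and she has a single positional strategy that wins from all her winning positions [5].

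**Definition 2 (One-step satisfiability).** An *instance* $(v,U)$ consists of a set $v$ of literals $\heartsuit p$, with pairwise distinct variables $p$, and a family $U$ of sets of these variables. A *solution* is an element of $TU$ that belongs to $[\![\heartsuit]\!]\{u\in U\mid p\in u\}$ for all $\heartsuit p\in v$. A logic meets the *one-step criterion* if the existence of a solution is decidable in time $2^{|v|^{O(1)}}\cdot(|U|+1)^{O(1)}$, where $|v|$ is the length of $v$ and $|U|$ the cardinality of $U$.

**Theorem 3 (Hausmann and Schröder [7,10]).**

1. *There is an algorithm that decides satisfiability of $\chi$ in any logic in time $2^{|\chi|^{O(1)}}$, given an oracle for one-step satisfiability. In its queries $(v,U)$, the set $v$ has polynomial length and uses only operators from $\chi$.*
2. *There is a polynomial $q$ such that every satisfiable $\chi$ has a model with at most $2^{q(|\chi|)}$ states.*

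In particular, the one-step criterion puts the μ-calculus in ExpTime. The theorem also limits the gaps that can occur.

**Corollary 4.** *If satisfiability of nesting-free formulas is in ExpTime (in PSpace), then satisfiability in the μ-calculus is in 2ExpTime (in ExpSpace).*

*Proof.* Redefining $T\emptyset=\emptyset$ does not affect satisfiability, so it suffices to answer queries with $U\neq\emptyset$. Take $\lceil\log|U|\rceil$ atoms and map their valuations onto $U$. In $\bigwedge v$, replace each $p$ with the disjunction of the valuations whose image contains $p$. The result is a nesting-free formula of size polynomial in $|v|+|U|$. By naturality, applied to the surjection and to a section of it, this formula is satisfiable iff $(v,U)$ has a solution. ∎

## 3 Lock Logics

Our logics are monotone neighbourhood logics with a frame condition that describes one round of a game. In this round, Eloise defends a claim by bidding a string, and Abelard points at one of its bits.

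We fix a *block length*, either $m(n)=1$ or $m(n)=n^4$, and a constant $n_0$ that will be chosen sufficiently large. All objects in the next definition carry a *width* $n\ge n_0$, and objects of different widths are distinct. We write $m=m(n)$.

**Definition 5 (Claims and bids).** A *string* of *length* $h\le 2^n$ is a sequence $s=s_1\dots s_h$ of *blocks* $s_g\in\{0,1\}^m$. Its *cells* are the pairs $(g,j)$ with $1\le g\le h$ and $1\le j\le m$, and the *value* of the cell $(g,j)$ is $s_g(j)$. There are two kinds of *claims*:

- *bit claims* $(h,j,c)$ with $1\le h\le2^n$, $1\le j\le m$ and $c\in\{0,1\}$, which have length $h$;
- *word claims* $w\in\{0,1\}^n$, which have length $2^n$.

A *bid* $(\kappa,s)$ consists of a claim and a string of the same length. Each cell $(g,j)$ of $s$, with value $c$, determines a *move* $(\kappa',j,c)$ of the bid, where
$$\kappa'=\begin{cases}\kappa&\text{if $\kappa$ is a bit claim of length $g$,}\\ (g,j,c)&\text{otherwise.}\end{cases}$$

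We think of $\kappa'$ as the claim to be defended next. It is always a bit claim, and a bit claim can only be replaced with a shorter one. Hence, in an infinite sequence of bids and moves, the claim is eventually a constant bit claim, and from then on all moves come from the last block of the bid.

We code triples $\alpha=(\kappa,j,c)$ in binary, in fields of fixed length, as bit vectors $\alpha_1\dots\alpha_r$ with $r=O(n)$. The first $r_0\ge n$ bits, also written $\kappa_1\dots\kappa_{r_0}$, code $\kappa$, and the others code $(j,c)$. The *actions* of width $n$ are $\mathsf t_0,\mathsf t_1$ and $\mathsf{in}_{l,b},\mathsf{out}_{l,b}$ for $1\le l\le r$ and $b\in\{0,1\}$. We put
$$\begin{aligned}
I_\kappa&=\{\mathsf t_0,\mathsf t_1\}\cup\{\mathsf{out}_{l,b}\mid l\le r,\ b\in\{0,1\}\}\cup\{\mathsf{in}_{l,\kappa_l}\mid l\le r_0\},\\
J_\alpha&=\{\mathsf t_0,\mathsf t_1\}\cup\{\mathsf{out}_{l,\alpha_l}\mid l\le r\}.
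\end{aligned}$$
Note that $I_\kappa$ determines $\kappa$ and that $n\le|I_\kappa|=O(n)$.

**Definition 6 (Lock logics).** Let $\Phi$ be a set of bids, called *banned*. The set $T_\Phi X$ consists of all pairs $(S,\mathcal N)$ such that $S\subseteq X$, $\mathcal N$ assigns to each action $a$ an upward closed, possibly empty family $\mathcal N_a\subseteq\mathcal PS$, and the following holds:

> $(*)$ For every claim $\kappa$ and every choice of sets $A_a\in\mathcal N_a$ for $a\in I_\kappa$, there is a bid $(\kappa,s)\notin\Phi$ such that $\bigcap_{a\in J_\alpha}A_a\ne\emptyset$ for all its moves $\alpha$.

For $f:X\to Y$, we put $T_\Phi f(S,\mathcal N)=(f[S],\mathcal N')$ where $\mathcal N'_a=\{B\subseteq f[S]\mid f^{-1}[B]\cap S\in\mathcal N_a\}$. The logic $\mathcal L^\Box_\Phi$ has the operators
$$[\![\langle a\rangle]\!](A)=\{(S,\mathcal N)\mid A\cap S\in\mathcal N_a\},\qquad[\![\Box]\!](A)=\{(S,\mathcal N)\mid S\subseteq A\}$$
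and their duals $[a]$ and $\Diamond$. The logic $\mathcal L_\Phi$ omits $\Box$ and $\Diamond$.

Sets intersect whenever their preimages do, so $T_\Phi f$ preserves $(*)$. Functoriality, naturality and monotonicity are immediate. The formula $[a]\phi$ says that every member of $\mathcal N_a$ meets $[\![\phi]\!]$.

We speak of *$\Phi$-satisfiability*. Enlarging $\Phi$ can only destroy satisfiability. Bans of width greater than $|\chi|$ are irrelevant for $\chi$: we can put $\mathcal N_a=\emptyset$ for all actions not occurring in $\chi$, which makes $(*)$ void at these widths.

**Lemma 7.** *Given an instance $(v,U)$, let $U'=\{u\in U\mid p\in u\text{ for all }\Box p\in v\}$, and call a set of variables* feasible *if it is contained in a member of $U'$. The instance has a solution in $T_\Phi U$ iff*

1. *$\{p\}$ is feasible whenever $\Diamond p\in v$;*
2. *$\{p,p'\}$ is feasible whenever $\langle a\rangle p,[a]p'\in v$;*
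3. *for every claim $\kappa$ and every family of literals $\langle a\rangle p_a\in v$, indexed by $a\in I_\kappa$, there is a bid $(\kappa,s)\notin\Phi$ such that $\{p_a\mid a\in J_\alpha\}$ is feasible for all its moves $\alpha$.*

*Proof.* A solution $(S,\mathcal N)$ has $S\subseteq U'$. Conditions 1 and 2 then follow from the semantics, and condition 3 follows from $(*)$ for the sets $\{u\in S\mid p_a\in u\}$. Conversely, put $S=U'$ and let $\mathcal N_a$ be the upward closure of the sets $\{u\in S\mid p\in u\}$ with $\langle a\rangle p\in v$. It suffices to check $(*)$ on these generating sets, where it is condition 3. Conditions 1 and 2 ensure that the $\Diamond$- and $[a]$-literals hold. ∎

We call $\Phi$ *simple* if for each claim $\kappa$ it bans either nothing or exactly the bids whose string begins with a certain string $\rho_\kappa$. An *oracle* for such a set tells us whether $\rho_\kappa$ exists, its length, and the value of any given cell.

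**Lemma 8.** *Given an oracle for a simple set $\Phi$, the $\Phi$-satisfiability of $\chi$ can be decided in exponential time, and in polynomial space if $\chi$ is fixpoint-free. Only claims of width at most $|\chi|$ are queried.*

*Proof.* Fix a claim $\kappa$ and a family as in condition 3. Call a value of a cell *feasible* if $\{p_a\mid a\in J_\alpha\}$ is feasible for the resulting move $\alpha$. This does not depend on the other cells. The required bid therefore exists iff every cell has a feasible value and, in case $\rho_\kappa$ exists, some cell of $\rho_\kappa$ has a feasible value different from its value in $\rho_\kappa$. There are $2^{O(|v|)}$ families and cells to inspect, so the time bound follows from Theorem 3.

For fixpoint-free formulas we use the usual recursion on modal depth (cf. [16]):

> (R) A finite set of formulas is satisfiable iff some choice of disjuncts decomposes it into a set that contains neither $\bot$ nor complementary atoms and whose set $v$ of modal formulas meets conditions 1–3. Here a set of arguments is feasible if it is satisfiable together with the arguments of the $\Box$-formulas in $v$.

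To see this, apply Lemma 7 with $U$ the family of satisfiable sets of arguments. A model yields a solution by mapping each state to the set of arguments it satisfies. A solution yields a model by placing a new state above the disjoint union of models for the members of $U$. Each level of the recursion enumerates choices, families and cells in polynomial space. ∎

We now put a language behind the lock.

**Definition 9 (Secrets).** A *secret* consists of a language $L\subseteq\{0,1\}^*$ and, for each width $n$, a string $y^n$ of length $2^n$. A bit claim $(h,j,c)$ of width $n$ is *true* if $y^n_h(j)=c$, and a word claim $w$ is *true* if $w\in L$. The secret *bans* the bids $(\kappa,y^n_1\dots y^n_h)$ in which $\kappa$ is a false claim of width $n$ and length $h$.

Thus a true claim may be defended with any string, while a false claim must be defended with a string that contains an error.

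**Lemma 10 (Opening).** *If $\Phi$ is the set of bids banned by a secret with language $L$, then $L$ reduces to satisfiability in $\mathcal L_\Phi$.*

*Proof.* Let $w\in\{0,1\}^n$. We may assume $n\ge n_0$, and we write $y=y^n$. For a triple $\alpha=(\kappa,j,c)$, let $\mathsf{is}(\kappa)$ and $\mathsf{is}(j,c)$ be the conjunctions of the formulas $\langle\mathsf{in}_{l,\alpha_l}\rangle\top$ over $l\le r_0$ and over $l>r_0$, respectively. For $b\in\{0,1\}$, let $d_b(j,c)$ be $2j$ if $c=b$ and $2j-1$ otherwise. Put
$$\begin{aligned}
\gamma&=\textstyle\bigwedge_{l,b}\langle\mathsf{out}_{l,b}\rangle\langle\mathsf{in}_{l,b}\rangle\top,\\
\pi_b&=\nu X_{2m}.\,\mu X_{2m-1}.\dots\nu X_2.\,\mu X_1.\ \gamma\wedge\langle\mathsf t_b\rangle\textstyle\bigwedge_{j,c}\big(\neg\mathsf{is}(j,c)\vee X_{d_b(j,c)}\big),\\
\chi_w&=\mathsf{is}(w)\wedge\pi_0\wedge\pi_1,
\end{aligned}$$
with separate variables in $\pi_0$ and $\pi_1$. The formula $\chi_w$ is computable in polynomial time. We show that it is satisfiable iff $w\in L$.

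*Let $w\in L$.* We build a model whose states are the pairs $(\alpha,z)$, where $\alpha=(\kappa,j,c)$ is a triple with $\kappa$ true and $z$ is a block. The bid of such a state is $(\kappa,y)$ if $\kappa$ is a word claim, and $(\kappa,y_1\dots y_{h-1}z)$ if $\kappa$ is a bit claim of length $h$. For each move $\alpha'=(\kappa',j',c')$ of this bid, the claim $\kappa'$ is true. We give the state the *successor* $(\alpha',z')$, where $z'$ is $z$ with bit $j'$ flipped. At $(\alpha,z)$, let $S$ be the set of all states, and

- let $\mathcal N_{\mathsf t_0}$ and $\mathcal N_{\mathsf t_1}$ be generated by the set of successors;
- let $\mathcal N_{\mathsf{out}_{l,b}}$ be generated by the set of all states $(\alpha',z')$ with $\alpha'_l=b$;
- let $\mathcal N_{\mathsf{in}_{l,\alpha_l}}=\{S\}$ for all $l$, and let all remaining families be empty.

Condition $(*)$ is void for claims other than $\kappa$. For $\kappa$ it is witnessed by the bid of the state, which is not banned since $\kappa$ is true. The formula $\gamma$ holds everywhere, and the $\mathsf{is}$-formulas describe the triple of the state.

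In the model checking game for $\pi_b$, Eloise chooses the set of successors at $\langle\mathsf t_b\rangle$, and chooses $\neg\mathsf{is}(j,c)$ whenever it is true. An infinite play then follows a path of successors and visits $X_{d_b(j,c)}$ for the pairs $(j,c)$ along it. Eventually all moves come from the last block, so that $c$ is the current value of $z(j)$, which is then flipped. The largest $j$ that occurs infinitely often therefore occurs infinitely often with both values. So the outermost variable visited infinitely often is $X_{2j}$, and Eloise wins. Every state with claim $w$ thus satisfies $\chi_w$.

*Let $w\notin L$*, and suppose that $x\models\chi_w$. Fix a winning strategy for Eloise. We let Abelard play two plays against it in lockstep, one in $\pi_0$ and one in $\pi_1$. The invariant is that the plays reach the bodies of $\pi_0$ and $\pi_1$ at the same state, and that this state satisfies $\mathsf{is}(\kappa)$ for a false *current claim* $\kappa$, initially $w$.

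Since the positions are winning for Eloise, the state satisfies $\gamma$. We can thus apply $(*)$ to $\kappa$ with the following sets, each intersected with $S$: Eloise's choices for $\mathsf t_0$ and $\mathsf t_1$, the extension of $\langle\mathsf{in}_{l,b}\rangle\top$ for $\mathsf{out}_{l,b}$, and the set of all states for $\mathsf{in}_{l,\kappa_l}$. We obtain a bid $(\kappa,s)\notin\Phi$. As $\kappa$ is false, $s$ differs from $y$ in some cell. The move $(\kappa',j,c)$ of that cell again has a false claim. By $(*)$, some state in both sets chosen by Eloise satisfies $\mathsf{is}(\kappa')\wedge\mathsf{is}(j,c)$. In both plays, Abelard moves to this state and picks the conjunct for $(j,c)$, where Eloise must choose $X_{d_b(j,c)}$. This restores the invariant with current claim $\kappa'$.

Eventually the current claim is a constant bit claim, of length $h$ say, and all further pairs $(j,c)$ satisfy $c\neq y_h(j)$. Let $j$ be the largest index occurring infinitely often, and put $b=y_h(j)$. In the play for $\pi_b$, the outermost variable visited infinitely often is the $\mu$-variable $X_{2j-1}$. So Eloise loses this play, a contradiction. ∎

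## 4 Sparse Models

The model just built has a bid for each of the $2^m$ values of a block. We show that for $m=n^4$, formulas of $\mathcal L_\Phi$ with small alternation depth never need that many. We use a satisfiability game in the style of [14].

**Definition 11 (Satisfiability game).** The game $\mathcal G_\Phi(\chi)$ is played in rounds. Each round starts from a set $\Gamma\subseteq\mathbf F$, initially $\{\chi\}$.

1. Eloise picks a function $e$ that selects a disjunct of each disjunction. Following the graph $\mathbf F$ from $\Gamma$, obeying $e$ and stopping at modal formulas, leads to a set $\Gamma^e$ of modal formulas, constants and (negated) atoms. This set must contain neither $\bot$ nor complementary atoms.
2. Abelard picks a *test* $\Delta\subseteq\Gamma^e$. It consists of all $\Box$-formulas in $\Gamma^e$ together with (a) one formula $\Diamond\phi$, or (b) two formulas $\langle a\rangle\phi$ and $[a]\psi$, or (c) for some claim $\kappa$, one formula $\langle a\rangle\phi_a$ for each $a\in I_\kappa$.
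3. In cases (a) and (b), all formulas in $\Delta$ are *passed*. In case (c), Eloise picks a bid $(\kappa,s)\notin\Phi$ and Abelard picks one of its moves $\alpha$. The passed formulas are then the $\Box$-formulas in $\Delta$ and the $\langle a\rangle\phi_a$ with $a\in J_\alpha$.

The next round starts from the arguments of the passed formulas. A player who cannot move loses. A *trace* of an infinite play is an infinite path in $\mathbf F$ from $\chi$ that, in each round, obeys $e$ up to a modal formula passed in that round and continues with its argument. Eloise wins the play if all traces satisfy the parity condition.

**Lemma 12.** *Eloise wins $\mathcal G_\Phi(\chi)$ iff $\chi$ is $\Phi$-satisfiable.*

The proof translates between strategies in this game and in the model checking game, and is given in the appendix.

We need the following property of Piterman's determinization of Büchi automata [15], with priorities placed on transitions. After reading a finite word, the deterministic parity automaton is in a compact Safra tree over the set $R$ of states reachable by that word. The nodes of this tree are numbered $1,\dots,t$ for some $t\le|R|$. The tree is determined by its parent function and by the map that sends each state in $R$ to the deepest node containing it. Hence at most $(d+1)^{2d}$ trees occur with $R$ inside a given set of $d$ states.

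**Lemma 13 (Sparsity).** *There is a constant $K$, independent of $n_0$ and $\Phi$, with the following property. Let $\chi$ be $\Phi$-satisfiable, with $|\chi|\le N$ and $\mathsf{ad}(\chi)=k$. Then there is a set $Q$ of bids of width at most $N$, disjoint from $\Phi$, such that*

1. *$\chi$ is $\Psi$-satisfiable for every $\Psi$ disjoint from $Q$;*
2. *$|Q|\le 2^{KN^3}$;*
3. *if $\chi$ contains no $\Box$, then for every $n$, the set $Q$ contains at most $N^{Kn(k+1)}$ bids of width $n$.*

*Proof.* We write each round as three letters: the function $e$, the test $\Delta$, and the set of passed formulas. A nondeterministic automaton with state set $\mathbf F$ tracks a single trace. On $e$, it follows a path to a modal formula, and the transition carries the largest priority on this path. On $\Delta$, it stays in its state if that state is in $\Delta$, and blocks otherwise. On the third letter, it moves to the argument if its state is passed, and blocks otherwise.

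By guessing an odd priority and a point after which no larger priority occurs, we obtain a Büchi automaton that accepts the infinite plays lost by Eloise. Its state set is $\mathbf F\times H$ with $|H|\le k+3$. Immediately after a letter $\Delta$, all its reachable states lie in $\Delta\times H$.

The product of $\mathcal G_\Phi(\chi)$ with the complement of the determinized automaton is a finite parity game. By Lemma 12 and positional determinacy, Eloise has a positional winning strategy. The continuation of a play after step 2 does not depend on $\Gamma$ or $e$, and $\Delta$ determines $\kappa$. So the positions at which she bids consist of just a test $\Delta$ and a Safra tree over a subset of $\Delta\times H$. Let $Q$ be the set of bids that her strategy makes.

If $\Psi$ is disjoint from $Q$, then the same strategy is legal and winning in $\mathcal G_\Psi(\chi)$, which proves 1. There are at most $2^N$ tests, and $|\Delta\times H|\le N(N+3)$, which proves 2. In the absence of $\Box$, a test for a claim of width $n$ has $O(n)$ elements. There are then $N^{O(n)}$ such tests and $N^{O(n(k+1))}$ trees for each, which proves 3. ∎

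## 5 The Cost of Alternation

We turn to the main result.

**Theorem 14.** *There is a logic whose μ-calculus has a 2ExpTime-complete satisfiability problem, and in which satisfiability of a formula $\chi$ can be decided in time*
$$2^{(|\chi|+2^{\mathsf{ad}(\chi)})^{O(1)}}.$$
*In particular, satisfiability is in ExpTime on formulas of alternation depth $O(\log|\chi|)$.*

The logic is $\mathcal L_\Phi$ for a secret that we choose block by block. At each point, the final set $\Phi$ lies between two known sets.

**Definition 15 (Approximations).** Let $\Phi$ be the set of bids banned by a secret. For $i\ge0$, let $\Phi_i$ consist of the bids in $\Phi$ of length at most $i$. Let $\Psi_i$ contain, in addition, all bids of length greater than $i$ whose string begins with $y^n_1\dots y^n_i$, where $n$ is the width of the bid. A formula, or finite set of formulas, is *open at $i$* if it is $\Phi_i$-satisfiable but not $\Psi_i$-satisfiable, and *settled at $i$* otherwise.

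Both sets are simple. They depend only on the first $\min(i,2^n)$ blocks of each $y^n$ and on the restriction of $L$ to words with at most $\log i$ letters, and these data provide oracles for them. Moreover,
$$\Phi_i\subseteq\Phi_{i+1}\subseteq\Phi\subseteq\Psi_{i+1}\subseteq\Psi_i .$$
A formula that is settled at $i$ therefore remains settled, and it is $\Phi$-satisfiable iff it is $\Phi_i$-satisfiable.

For the rest of this section, $m(n)=n^4$ and formulas do not contain $\Box$ or $\Diamond$. We choose $n_0$ such that
$$\sum_{n\ge n_0}2^{Kn^2(n+1)-n^4}\le\tfrac12 .$$
The *weight* of $\chi$ is $\max(|\chi|,2^{\mathsf{ad}(\chi)})$.

**Lemma 16 (Halving).** *Let $i>N^2$, and suppose that $L$ and all blocks $y^n_h$ with $h<i$ are fixed. Then the blocks $y^n_i$ with $n\le N$ and $2^n\ge i$ can be chosen such that, of the formulas of weight at most $N$ that are open at $i-1$, at least half are settled at $i$.*

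*Proof.* Choose these blocks uniformly at random. Let $\chi$ be one of the formulas in question. It is $\Phi_{i-1}$-satisfiable, so Lemma 13 provides a set $Q$ disjoint from $\Phi_{i-1}$. This set does not depend on the random choice.

Every bid of width $n$ in $\Psi_i\setminus\Phi_{i-1}$ has length at least $i$ and has $i$-th block $y^n_i$. A given bid of width $n$ in $Q$ thus lies in $\Psi_i$ with probability at most $2^{-n^4}$, and it can do so only if $2^n\ge i$. For such $n$ we have $N\le2^n$ and $\mathsf{ad}(\chi)\le n$, so $Q$ contains at most $2^{Kn^2(n+1)}$ bids of width $n$.

By the choice of $n_0$, the set $Q$ is disjoint from $\Psi_i$ with probability at least $1/2$. In that case $\chi$ is $\Psi_i$-satisfiable, hence settled at $i$. The claim follows by linearity of expectation. ∎

*Proof (Theorem 14).* By padding, there is a 2ExpTime-complete language $L$ that is decidable in time $O(2^{2^n})$. We choose the blocks $y^n_i$ in steps $i=1,2,\dots$. In step $i$, let $N$ be given by $N^2<i\le(N+1)^2$. For $n>N$ we take the zero block. For the widths $n\le N$ with $2^n\geq i$, we take the lexicographically least choice of blocks that minimizes the number of formulas of weight at most $N$ that are open at $i$. Let $\Phi$ be the set of bids banned by the resulting secret.

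There are fewer than $2^{N+1}$ formulas of weight at most $N$, and $2N+1$ steps are devoted to them. By Lemma 16, they are all settled at $(N+1)^2$.

To decide a formula $\chi$ of weight $N$, we carry out the first $(N+1)^2$ steps for the widths up to $N$. This requires $L$ on words with at most $2\log(N+1)$ letters, which we tabulate in time $2^{O(N^2)}$. Each step examines at most $2^{N^5}$ choices of blocks. For each choice it makes two satisfiability tests for each of fewer than $2^{N+1}$ formulas, and by Lemma 8 each test takes time $2^{N^{O(1)}}$. Finally, we test whether $\chi$ is $\Phi_{(N+1)^2}$-satisfiable.

The total time is $2^{N^{O(1)}}$, as claimed. Since $\mathsf{ad}(\chi)\le|\chi|$, this also puts satisfiability in $\mathcal L_\Phi$ in 2ExpTime. Hardness is by Lemma 10. ∎

**Corollary 17.** *In the logic of Theorem 14, global satisfiability is in ExpTime.*

*Proof.* For fixpoint-free $\rho$, let $\rho^X$ arise by conjoining $X$ to the argument of every operator $\langle a\rangle$. Given $\phi$ and a global assumption $\psi$, put $\theta=\nu X.\,\psi^X$ and consider $\theta\wedge\phi^X[\theta/X]$. This formula has polynomial size and alternation depth at most 1. It is equivalent to $\phi$ in every model in which $\psi$ holds everywhere.

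Conversely, restrict a model of it to $G=[\![\theta]\!]$, replacing $S$ with $S\cap G$ and $\mathcal N_a$ with $\{A\in\mathcal N_a\mid A\subseteq G\}$. This preserves $(*)$. By induction on $\rho$, every state in $G$ that satisfied $\rho^X[\theta/X]$ satisfies $\rho$ in the restriction. So $\psi$ holds everywhere in the restriction, and $\phi$ holds somewhere. ∎

## 6 Logics with a Box

Lemma 13(3) relies on the fact that a state can hand only a few formulas to any one successor. A box modality removes this limitation.

**Definition 18 (Box).** A logic *has a box* if it has an operator $\Box$ such that $[\![\Box]\!]_X(S)=T\iota[TS]$ for every subset inclusion $\iota:S\hookrightarrow X$.

Examples are relational modal logic, the graded and probabilistic logics of [7] (with the operator $[0]$), and $\mathcal L^\Box_\Phi$. By naturality, an element of $[\![\Box]\!](S)$ belongs to $[\![\heartsuit]\!](A)$ iff it belongs to $[\![\heartsuit]\!](A\cap S)$. This lets us code the signatures of Streett and Emerson [17] into the atoms of a small model.

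**Theorem 19.** *In a logic with a box, satisfiability in the μ-calculus and global satisfiability reduce to each other in polynomial time. In particular, either problem is in ExpTime iff the other is.*

*Proof.* A formula $\phi$ is satisfiable under the global assumption $\psi$ iff $\phi\wedge\nu X.(\psi\wedge\Box X)$ is satisfiable, since the extension of the fixpoint carries a submodel.

For the other direction, let $\chi$ be given. A *signature* is a tuple of natural numbers indexed by the odd priorities in descending order. We write $\sigma'\prec_p\sigma$ if $\sigma'\le\sigma$ holds lexicographically on the components with index at least $p$, and strictly so if $p$ is odd. Given a partial map $\sigma$ from $C\times\mathbf F$ to signatures, call $(x',\psi')$ *admissible after* $(x,\psi)$ if both have signatures and $\sigma(x',\psi')\prec_{\Omega(\psi)}\sigma(x,\psi)$. The map is a *progress measure* if the following hold at every $(x,\psi)$ in its domain.

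- If $\psi$ is a constant or a (negated) atom, then it is true at $x$.
- If $\psi$ is a disjunction, then some successor position is admissible. If it is a conjunction, fixpoint or variable, then all successor positions are admissible.
- If $\psi=\heartsuit\phi$, then $\xi(x)\in[\![\heartsuit]\!]\{x'\mid(x',\phi)\text{ is admissible after }(x,\psi)\}$.

Eloise wins every position in the domain of a progress measure. Conversely, on a finite model her winning positions form the domain of a progress measure with entries at most $|C|\cdot|\mathbf F|$ [12,17]. By Theorem 3(2), $\chi$ is thus satisfiable iff some model has a progress measure that is defined at some $(x,\chi)$ and whose entries have a fixed polynomial number of bits.

We code $\sigma(x,-)$ in binary by fresh atoms $P_1,\dots,P_t$, and take a second copy $P'_1,\dots,P'_t$ of these atoms. The global assumption is the conjunction of

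1. a propositional formula stating the first two conditions above;
2. the formulas $P_l\to\Box P'_l$ and $\neg P_l\to\Box\neg P'_l$;
3. for each $\heartsuit\phi\in\mathbf F$, the formula "$\heartsuit\phi$ has a $P$-signature" $\to\heartsuit\beta$, where the propositional formula $\beta$ says that $\phi$ has a $P$-signature that is $\prec_0$ the $P'$-signature of $\heartsuit\phi$.

This formula has polynomial size. We ask for a state at which $\chi$ has a $P$-signature.

In a model of the assumption, the atoms $P_l$ define a progress measure. Indeed, by item 2 we may intersect the extension of $\beta$ in item 3 with the set of states whose $P'$-atoms copy the $P$-atoms of the current state.

Conversely, let a model $(C,\xi)$ with a progress measure as above be given. Define a model on $C\times C$ by $\xi'(x^-,x)=Tf_x(\xi(x))$, where $f_x(x')=(x,x')$. At $(x^-,x)$, the original atoms and the $P_l$ describe $x$, and the $P'_l$ describe $x^-$. Item 1 holds by construction, item 2 holds because $f_x$ factors through $\{x\}\times C$, and item 3 holds by naturality. ∎

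With a box, an exponential gap can therefore only occur at the first fixpoint. We show that it does occur there.

**Theorem 20.** *There is a logic with a box in which satisfiability of fixpoint-free formulas is in PSpace, while global satisfiability and satisfiability in the μ-calculus are ExpSpace-complete.*

*Proof.* Let $m(n)=1$, so that blocks are bits, and let $L$ be an ExpSpace-complete language decidable in space $O(2^n)$. By Lemma 10, Corollary 4 and Theorem 19, it suffices to choose the strings $y^n$ such that the fixpoint-free fragment of $\mathcal L^\Box_\Phi$ is in PSpace.

Let $\mathcal S_{N,d}$ consist of all sets of subformulas, of modal depth at most $d$, of a single fixpoint-free formula of size at most $N$. Members of $\mathcal S_{N,0}$ are always settled. We run through stages $(N,d)$ with $1\le d\le N$ in lexicographic order. At the start of a stage, the first $i$ blocks are fixed and all members of $\mathcal S_{N,d-1}$ are settled at $i$. We fix the blocks up to $i'=i+3N+1$ so that all members of $\mathcal S_{N,d}$ are settled at $i'$.

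When the recursion (R) is applied to a member of $\mathcal S_{N,d}$, feasibility is the same for all sets of bans between $\Phi_i$ and $\Psi_i$. Consider all sets $v\in\mathcal S_{N,d}$ of modal formulas and all families in $v$ as in Lemma 7(3) whose claim has length greater than $i'$. Whenever all cells have a feasible value, *list* the string of least feasible values. This lists fewer than $2^{N+1}\cdot2^N\cdot2^N=2^{3N+1}$ strings. For each width $n$ with $2^n>i'$, we can thus take $y^n_{i+1}\dots y^n_{i'}$ to be the least word that differs from the corresponding segment of every listed string of that width. For $n>N$ this is the zero word. At the other widths we fill any remaining blocks with zeros.

On claims of length at most $i'$, the sets $\Phi_{i'}$ and $\Psi_{i'}$ agree. For longer claims, Lemma 7(3) holds under either set iff all cells have a feasible value, since the listed string is not banned. By (R), all members of $\mathcal S_{N,d}$ are settled at $i'$.

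Stage $(N,N)$ ends at some $i=O(N^3)$. All stages up to this one can be carried out in space polynomial in $N$. We store only the blocks of width at most $N$ and the restriction of $L$ to words with at most $\log i$ letters, and we recompute the relevant segments of listed strings by Lemma 8 when they are needed. A fixpoint-free formula of size $N$ is then decided by testing its $\Phi_i$-satisfiability, again by Lemma 8. ∎

Finally, the condition in Theorem 19 is strictly weaker than the one-step criterion.

**Theorem 21.** *There is a logic with a box that violates the one-step criterion and whose μ-calculus is in ExpTime.*

*Proof.* Let $m(n)=1$. We treat the widths in increasing order and ban at most one bid of width $n$, of the form $(0^n,y^n)$. Let $y^n$ be the least string of length $2^n$ such that adding this ban to the earlier ones preserves the satisfiability of all formulas of size at most $N=\lfloor2^{n/4}\rfloor$. By Lemma 13(1) and (2), fewer than $2^{N+1+KN^3}$ strings are unsuitable. This is less than $2^{2^n}$ if $n_0$ is large enough, so $y^n$ exists.

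Consider the instance
$$v_n=\{\langle a\rangle p_a\mid a\in I_{0^n}\},\qquad U_n=\big\{\{p_a\mid a\in J_\alpha\}\ \big|\ \alpha\text{ a move of }(0^n,y^n)\big\}.$$
The only feasible value of a cell is its value in $y^n$. By Lemma 7, the instance therefore has a solution iff $(0^n,y^n)$ is not banned. Fix an efficient enumeration $(M_n)$ of deterministic Turing machines in which each machine occurs infinitely often. We ban $(0^n,y^n)$ iff $M_n$ accepts $(v_n,U_n)$ within $2^{2^n}$ steps. Let $\Phi$ be the resulting set. Since $|v_n|=n^{O(1)}$ and $|U_n|=2^n$, no machine witnesses the one-step criterion for $\mathcal L^\Box_\Phi$.

Only finitely many widths are relevant to a formula $\chi$, and by construction the bans of width at least $4\log|\chi|$ do not change its satisfiability. By Lemma 8, the bans up to width $n$ can be computed in time $2^{2^{O(n)}}$, which is $2^{|\chi|^{O(1)}}$ for $n<4\log|\chi|$. One more application of Lemma 8 then decides $\chi$. ∎

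## 7 Conclusion

We have constructed a coalgebraic μ-calculus that is 2ExpTime-complete although every level of its alternation hierarchy, as well as its global satisfiability problem, is in ExpTime. The one-step criterion therefore cannot in general be replaced with ExpTime bounds on these fragments, and the doubly exponential bound that they imply is optimal. For logics with a box, the criterion can be strictly weakened to an ExpTime bound on global satisfiability, but it cannot be replaced with a PSpace bound on the fixpoint-free fragment. We leave open whether the same gaps arise with finitely many modalities, and whether an exponential gap can separate two fixed alternation depths.

## References

1. T. Baker, J. Gill, R. Solovay. Relativizations of the P =? NP question. *SIAM J. Comput.* 4, 1975.
2. J. Bradfield, I. Walukiewicz. The mu-calculus and model checking. In *Handbook of Model Checking*. Springer, 2018.
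3. K. Chatterjee, T. Henzinger, N. Piterman. Generalized parity games. *FoSSaCS* 2007.
4. C. Cîrstea, C. Kupke, D. Pattinson. EXPTIME tableaux for the coalgebraic μ-calculus. *Log. Methods Comput. Sci.* 7, 2011.
5. E. A. Emerson, C. Jutla. Tree automata, mu-calculus and determinacy. *FOCS* 1991.
6. G. Fontaine, R. Leal, Y. Venema. Automata for coalgebras: an approach using predicate liftings. *ICALP* 2010.
7. D. Hausmann, L. Schröder. Optimal satisfiability checking for arithmetic μ-calculi. *FoSSaCS* 2019. arXiv:1901.04893.
8. D. Hausmann, L. Schröder. NP reasoning in the monotone μ-calculus. *IJCAR* 2020. arXiv:2002.05075.
9. D. Hausmann, L. Schröder. Quasipolynomial computation of nested fixpoints. *TACAS* 2021. arXiv:1907.07020.
10. D. Hausmann, L. Schröder. Coalgebraic satisfiability checking for arithmetic μ-calculi. *Log. Methods Comput. Sci.* 20, 2024. arXiv:2212.11055.
11. E. Hemaspaandra. The price of universality. *Notre Dame J. Formal Logic* 37, 1996.
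12. M. Jurdziński. Small progress measures for solving parity games. *STACS* 2000.
13. C. Kupke, D. Pattinson, L. Schröder. Coalgebraic reasoning with global assumptions in arithmetic modal logics. *ACM Trans. Comput. Log.* 23, 2022. arXiv:2009.00971.
14. D. Niwiński, I. Walukiewicz. Games for the μ-calculus. *Theor. Comput. Sci.* 163, 1996.
15. N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. *Log. Methods Comput. Sci.* 3, 2007.
16. L. Schröder, D. Pattinson. Shallow models for non-iterative modal logics. *KI* 2008. arXiv:0802.0116.
17. R. Streett, E. A. Emerson. An automata theoretic decision procedure for the propositional mu-calculus. *Inf. Comput.* 81, 1989.

## A Appendix: Omitted Proof

*Proof of Lemma 12.* Let $\chi$ hold at some state of a model, and fix a positional strategy for Eloise in the model checking game that wins from all her winning positions. In $\mathcal G_\Phi(\chi)$, she maintains a state $x$ such that $(x,\psi)$ is winning for all $\psi\in\Gamma$. Let $\xi(x)=(S,\mathcal N)$. She picks $e$ according to her strategy at $x$. Then all $(x,\psi)$ with $\psi\in\Gamma^e$ are winning, so this choice is legal. For each modal formula $\delta\in\Gamma^e$, let $A_\delta$ be the set that her strategy chooses at $(x,\delta)$.

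We claim that she can complete the round so that some $x'\in S$ lies in $A_\delta$ for all passed $\delta$. For $\Box$-formulas this is automatic, since then $S\subseteq A_\delta$. In case (a), the set $A_{\Diamond\phi}$ meets $S$. In case (b), the set $A_{\langle a\rangle\phi}\cap S$ belongs to $\mathcal N_a$ and hence meets $A_{[a]\psi}$. In case (c), she makes the bid that $(*)$ provides for the sets $A_{\langle a\rangle\phi_a}\cap S$. She continues with $x'$, which preserves the invariant. Every trace of the resulting play is the sequence of formulas in a play of the model checking game that follows her strategy. So she wins $\mathcal G_\Phi(\chi)$.

Conversely, fix a winning strategy for Eloise in $\mathcal G_\Phi(\chi)$. As states we take the finite sequences of complete rounds that follow this strategy. Let $x$ be such a sequence, let $\Gamma$ be the set it reaches, and let $e$ be Eloise's next choice. The atoms true at $x$ are those in $\Gamma^e$. Let $S$ be the set of states that extend $x$ by one round. For each modal formula $\delta\in\Gamma^e$, let $A_\delta\subseteq S$ consist of the extensions in which $\delta$ is passed. Let $\mathcal N_a$ be the upward closure in $\mathcal PS$ of the sets $A_{\langle a\rangle\phi}$ with $\langle a\rangle\phi\in\Gamma^e$, and put $\xi(x)=(S,\mathcal N)$.

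It suffices to check $(*)$ on generating sets. A choice of generating sets for all $a\in I_\kappa$ comes from a test of type (c). Eloise answers this test with a bid outside $\Phi$, and each move of that bid gives an extension in the required intersection. Thus $\xi$ is a $T_\Phi$-coalgebra.

Moreover, $\xi(x)\in[\![\heartsuit]\!](A_\delta)$ for every $\delta=\heartsuit\phi\in\Gamma^e$. For $\langle a\rangle$ this holds by definition, and for $\Box$ it holds because $A_\delta=S$. For $\Diamond$, the test of type (a) shows that $A_\delta\neq\emptyset$. For $[a]$, the tests of type (b) show that $A_\delta$ meets every generating set of $\mathcal N_a$.

In the model checking game, starting from $\chi$ at the empty sequence, Eloise can therefore follow $e$ at disjunctions and choose $A_\delta$ at modal formulas. She wins the finite plays because no $\Gamma^e$ contains $\bot$ or complementary atoms. By guardedness, an infinite play crosses infinitely many modal formulas. It thus follows a trace of a play of $\mathcal G_\Phi(\chi)$ that conforms to her winning strategy, and so satisfies the parity condition. Hence $\chi$ is $\Phi$-satisfiable. ∎
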